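# The Price of Convergence for CSMA with Bounded Transmission Aggressiveness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive CSMA algorithms are often designed so that the transmission aggressiveness (TA) of every link converges, and in practice the TA must be capped. We ask what convergence costs if the cap may depend on the maximal degree $\Delta$ of the conflict graph but not on the number $K$ of links. In the idealized collision-free model, we show that slowly time-sharing $L$ TA vectors has a threshold at the fraction $1-1/L$ of the capacity region. Below it, a cap independent of $K$ suffices on every conflict graph. Above it, for every sufficiently large fixed $\Delta$, the worst-case cap is $K^{1-\Theta(1/\log\Delta)}$. So with a cap independent of $K$, a convergent algorithm cannot guarantee any positive fraction of the capacity uniformly in $\Delta$, whereas two alternating vectors achieve every fraction below one half. We also give a distributed algorithm, in which neighbors exchange queue lengths, that is rate stable at any prescribed load below capacity with a cap independent of $K$.**

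***Index Terms*—CSMA, distributed scheduling, bounded aggressiveness, time sharing, hard-core model**

## I. Introduction

In a network with resource-sharing constraints, CSMA decides which links transmit by letting them compete with random backoff timers. Each link controls one number, its transmission aggressiveness ("TA"), which is the logarithm of its mean transmission time divided by its mean backoff time. Jiang and Walrand [1], [2] showed that all strictly feasible arrival rates are supported by some TA vector, and that a local update rule converges to such a vector.

Since backoff times cannot be arbitrarily short, nor transmissions arbitrarily long, Algorithm 2 of [1] confines the TA's to an interval $[0,r_{max}]$. On a fixed network, the resulting loss of capacity vanishes as $r_{max}\to\infty$. But the cap is a parameter of the protocol, and one would like to choose it without knowing how large the network will be.

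The known general bounds grow with the number $K$ of links. A cap of $K/\epsilon$ suffices for rates with a margin of order $\epsilon$ [3], and related bounds appear in [4], [5], [6]. Bounds independent of $K$ are available in special cases: loads below $1/\Delta$, where $\Delta$ is the maximal degree [7], and line graphs [8]. For chordal graphs the TA's are given by explicit local formulas [9]. All of these bounds concern a single TA vector.

This paper asks whether settling on a single vector is itself an obstacle, and how much is gained by alternating between a few vectors. We have not seen this question considered before. (Periodic resets of CSMA are used in [10], but to reduce delay.) We show the following.

(i) On any conflict graph, $L$ vectors with a cap independent of $K$ support every load below $1-1/L$. The vectors are given by a local rule, which can also be driven by the queue lengths.

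(ii) The fraction $1-1/L$ cannot be improved. At any higher load there are networks of large but fixed degree on which some TA must be polynomial in $K$. For a convergent algorithm, this happens at every positive load.

(iii) On conflict graphs of subexponential growth, one vector with a cap independent of $K$ suffices at every load below 1.

Section II gives the model and the main theorem. Sections III, IV and V establish (i), (ii) and (iii), respectively. Section VI concludes, and Section VII contains the deferred proofs.

## II. Basic Model and Problem Statement

### A. Network Model

We use the model of [1]. There are $K$ links of unit capacity and a conflict graph of maximal degree at most $\Delta$, where $\Delta\ge1$. The set of neighbors of link $k$ is $\mathcal N(k)$. An independent set ("IS") is written as a vector $x\in\{0,1\}^K$.

The capacity region $\bar{\mathcal C}$ is the convex hull of the IS's. It contains every nonnegative vector that is dominated by one of its elements. Arrival rates $\lambda$ have *load* at most $\rho$ if $\lambda\in\rho\bar{\mathcal C}$. Coloring the graph with $\Delta+1$ colors shows that $\mathbf 1/(\Delta+1)\in\bar{\mathcal C}$. So for $\eta>0$,

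$$\lambda\in\rho\bar{\mathcal C}\ \Longrightarrow\ \lambda+\frac{\eta}{\Delta+1}\mathbf 1\in(\rho+\eta)\bar{\mathcal C}.\tag{1}$$

In each unit slot, independently, link $k$ receives fluid at rate 1 with probability $\lambda_k$, and receives nothing otherwise. Its queue length is $Q_k(t)$, with $Q_k(0)$ fixed. The system is *rate stable* if $Q_k(t)/t\to0$ for all $k$ almost surely.

Given the TA vector $\mathbf r$, an idle link $k$ with no active neighbor becomes active at rate $\exp(r_k)$, and an active link becomes idle at rate 1. A link with an empty queue sends dummy packets. This "CSMA Markov chain" has the stationary distribution

$$p(x;\mathbf r)=\exp(\mathbf r^Tx)/C(\mathbf r),\tag{2}$$

where $C(\mathbf r)$ is the sum of the numerator over all IS's. The service rate of link $k$ is $s_k(\mathbf r)=\sum_x x_k\,p(x;\mathbf r)$. All logarithms are natural unless a base is shown.

### B. Objective: a Cap Independent of the Network Size

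A *plan with $L$ phases* consists of TA vectors $\mathbf r^1,\dots,\mathbf r^L$ and time shares $\theta_1,\dots,\theta_L\ge0$ that sum to 1. It *supports* $\lambda$ if

$$\textstyle\sum_l\theta_l\,\mathbf s(\mathbf r^l)\ge\lambda .$$

The left side is the long-run service rate when round $i=1,2,\dots$ spends time $\theta_l\, i$ in phase $l$ (see Appendix VII-C). An algorithm whose TA's converge corresponds to $L=1$.

Let $R_L(K,\Delta,\rho)$ be the infimum of the caps $r_{max}$ with the following property: on every conflict graph with at most $K$ links and maximal degree at most $\Delta$, every $\lambda\in\rho\bar{\mathcal C}$ is supported by a plan with $L$ phases and TA's in $[0,r_{max}]$. Some dependence on $\Delta$ is unavoidable, since the center of a star with $\Delta$ leaves has service rate at most $2^{-\Delta}\exp(r_{max})$. Our main result determines when there is also a dependence on $K$.

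*Theorem 1:* Fix $L\ge1$ and $\rho\in(0,1)$.

(i) If $\rho<1-1/L$, then for all $K$ and $\Delta$,

$$R_L(K,\Delta,\rho)\le\Big(\frac{96\Delta^2}{1-1/L-\rho}\Big)^{L}.$$

(ii) If $\rho>1-1/L$, there are $c_1,c_2,\Delta_0>0$, depending only on $L$ and $\rho$, such that for each $\Delta\ge\Delta_0$ and all sufficiently large $K$,

$$K^{1-c_1/\log\Delta}\le R_L(K,\Delta,\rho)\le K^{1-c_2/\log\Delta}.$$

Appendix VII-D derives this from Theorems 2, 4 and 5 below.

## III. A Multi-Phase CSMA Algorithm and Its Capacity

### A. The Ideas behind the Algorithm

CSMA approximates maximal-weight scheduling, with the TA's as weights, up to an entropy term. We need a local form of this familiar fact. For a set $B$ of links, let $B^+$ consist of $B$ and all its neighbors.

*Lemma 1:* For any $\mathbf r$, any set $B$ and any $\mathbf z\in\bar{\mathcal C}$,

$$\sum_{k\in B^+}r_ks_k(\mathbf r)\ \ge\ \sum_{k\in B}r_kz_k-|B^+|\log2 .$$

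The proof is in Appendix VII-A.

Give each link a *price* $w_k\ge1$. To serve the links according to their prices, one would make the TA's proportional to the prices, but these have an unbounded range. By Lemma 1, however, groups of links that are separated by links of TA 0 may use different constants of proportionality.

We therefore cut the price axis into bands of bounded ratio and rescale each band separately. Links whose prices fall between bands are sacrificed. The phases use different cuts, so that each link is sacrificed in at most one phase. This is the shifting technique of [11], [12], applied to the scale of the weights as Gupta and Peng [13] did for matchings. Here the cuts must also depend continuously on the prices, so that a fixed point exists.

### B. The TA Rule

Fix $\epsilon\in(0,1)$, and let $M=3\Delta/\epsilon$ and $\Gamma=8M$. For $u\in[1,\Gamma]$, let

$$\chi(u)=\max\{2-u,\ 0,\ u/(4M)-1\}.$$

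For phase $l$ and a price $w\in[\Gamma^j,\Gamma^{j+1})$, $j\in\mathbb Z$, define $\chi_l(w)=\chi(w/\Gamma^j)$ if $j\equiv l\pmod L$, and $\chi_l(w)=1$ otherwise. Each $\chi_l$ is continuous with values in $[0,1]$. For a given $w$, we have $\chi_l(w)<1$ for at most one $l$.

The set where $\chi_l>0$ is the union of the intervals

$$(4M\Gamma^j,\ 2\Gamma^{j+L}),\qquad j\equiv l\pmod L,$$

which we call the *bands* of phase $l$. Prices in different bands differ by a factor of more than $2M$. If $w$ lies in a band, let $\beta_l(w)$ be the lower endpoint of that band.

A link also yields to any neighbor with a much higher price, through the factor

$$\psi_k(\mathbf w)=\min\Big\{1,\ \Big[2-\frac{\max_{j\in\mathcal N(k)}w_j}{Mw_k}\Big]_+\Big\},$$

where an empty maximum is 0. The TA of link $k$ in phase $l$ is

$$r_k^l(\mathbf w)=M\,\psi_k(\mathbf w)\,\chi_l(w_k)\,\frac{w_k}{\beta_l(w_k)}\tag{3}$$

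if $w_k$ lies in a band, and 0 otherwise. This is continuous in $\mathbf w$, because $\chi_l$ vanishes at the endpoints of the bands. The endpoints of a band have ratio $\Gamma^L/(2M)$, so

$$0\le r_k^l(\mathbf w)\le(24\Delta/\epsilon)^L.\tag{4}$$

Given time shares $\theta_l$, write $\bar\theta=\max_l\theta_l$ and $\bar{\mathbf s}(\mathbf w)=\sum_l\theta_l\,\mathbf s(\mathbf r^l(\mathbf w))$.

*Theorem 2:* Assume that

$$\lambda+2\epsilon\mathbf 1\in(1-\bar\theta)\bar{\mathcal C}.\tag{5}$$

Then there are prices $\mathbf w$ with $\bar{\mathbf s}(\mathbf w)\ge\lambda$. That is, $\lambda$ is supported by a plan with the given shares whose TA's satisfy (4).

### C. Proof of Theorem 2

We first show that

$$\mathbf w^T(\bar{\mathbf s}(\mathbf w)-\lambda)\ge\epsilon\|\mathbf w\|_1\qquad\text{for all }\mathbf w\ge\mathbf 1,\tag{6}$$

and then obtain the prices as a fixed point, as is done for market equilibria [14].

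By (5), $\lambda+2\epsilon\mathbf 1=(1-\bar\theta)\mathbf z$ for some $\mathbf z\in\bar{\mathcal C}$. Fix a phase $l$, and write $\mathbf r=\mathbf r^l(\mathbf w)$ and $\tilde w_k=\psi_k\chi_l(w_k)w_k\le w_k$. Consider a band with lower endpoint $\beta$. Let $B$ be the set of links that have a price in this band and a positive TA. Then $\tilde w_k=\beta r_k/M$ on $B$.

If two neighbors both have positive TA, then both have $\psi>0$, so their prices differ by a factor of less than $2M$ and lie in the same band. Hence $r_k=0$ on $B^+\setminus B$. Multiply the inequality of Lemma 1 by $\beta/M$. Since $|B^+|\log2\le2\Delta|B|$ and $\beta|B|\le\sum_{k\in B}w_k$, we get

$$\sum_{k\in B}\tilde w_ks_k(\mathbf r)\ \ge\ \sum_{k\in B}\tilde w_kz_k-\frac{2\Delta}{M}\sum_{k\in B}w_k .$$

A link that belongs to none of the sets $B$ has $\tilde w_k=0$. Summing over the bands therefore gives

$$\mathbf w^T\mathbf s(\mathbf r^l(\mathbf w))\ \ge\ \sum_k\psi_k\chi_l(w_k)w_kz_k-\frac{2\Delta}{M}\|\mathbf w\|_1 .\tag{7}$$

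We have $\sum_l\theta_l\chi_l(w_k)\ge1-\bar\theta$ for every $k$. Also, $\psi_k<1$ implies $w_k\le\sum_{j\in\mathcal N(k)}w_j/M$, so $\sum_k(1-\psi_k)w_k\le\Delta\|\mathbf w\|_1/M$. Averaging (7) over the phases yields

$$\mathbf w^T\bar{\mathbf s}(\mathbf w)\ \ge\ (1-\bar\theta)\mathbf w^T\mathbf z-\frac{3\Delta}{M}\|\mathbf w\|_1=\mathbf w^T\lambda+\epsilon\|\mathbf w\|_1 ,$$

which is (6).

Now map $\mathbf w$ to the projection of $\mathbf w+\lambda-\bar{\mathbf s}(\mathbf w)$ onto the box $[1,1+K/\epsilon]^K$. By Brouwer's theorem, this map has a fixed point $\mathbf w$ in the box. At the fixed point, $\bar s_k>\lambda_k$ is possible only if $w_k=1$. So the left side of (6) is at most $K$, and $\|\mathbf w\|_1\le K/\epsilon$. On the other hand, $\bar s_k<\lambda_k$ is possible only if $w_k=1+K/\epsilon$, which is now excluded. ■

### D. A Distributed Version

The queue lengths can play the role of the prices, so that $\lambda$ need not be known.

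**Algorithm A:** Let $t_0=0$ and $t_i=t_{i-1}+T_i$, with integers $T_i\ge1$. At time $t_{i-1}$, each link $k$ sets $w_k=1+Q_k(t_{i-1})$ and announces it to its neighbors. The period $[t_{i-1},t_i)$ is divided into $L$ equal phases, and in phase $l$ link $k$ uses the TA (3).

*Theorem 3:* Assume that $\lambda+2\epsilon\mathbf 1\in(1-1/L)\bar{\mathcal C}$.

(i) With $T_i=i$, Algorithm A makes the system rate stable.

(ii) With $T_i=T$, a large enough constant depending on the network and on $L$ and $\epsilon$,

$$\limsup_{I\to\infty}\frac1I\sum_{i=0}^{I-1}E\|\mathbf Q(t_i)\|_1\le4KT/\epsilon .$$

The proof is in Appendix VII-B.

*Remark 1:* Given a load $\rho<1$, choose $L>1/(1-\rho)$ and $\epsilon=(1-1/L-\rho)/(2\Delta+2)$. By (1), part (i) then covers all of $\rho\bar{\mathcal C}$, and no parameter depends on $K$.

*Remark 2:* Unlike the algorithms of [1], Algorithm A needs one local message per link in each period. We do not claim that its prices converge to those of Theorem 2.

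## IV. Networks That Require Large TA's

In Theorem 2, the fraction of capacity given up equals the largest time share. We now show that this loss is necessary, even if an ideal scheduler is used for the rest of the time.

*Theorem 4:* Let $\rho\in(0,1)$ and $\theta\in(0,1]$ satisfy $\delta:=(\rho+\theta-1)/3>0$, and let $n=\lceil\delta^{-2}\rceil$. For any integers $m\ge2$ and $h\ge0$, there is a network with maximal degree at most $mn^7$, at most $(mn^7)^{h+1}$ links, and equal arrival rates $\lambda\in\rho\bar{\mathcal C}$, with the following property. If

$$\theta'\mathbf s(\mathbf r)+(1-\theta')\mathbf z\ge\lambda\tag{8}$$

for some $\mathbf r\in\mathbb R^K$, $\mathbf z\in\bar{\mathcal C}$ and $\theta'\in[\theta,1]$, then

$$\max_k\,[r_k]_+\ \ge\ m^h/n^2-\log(2n).\tag{9}$$

Since $\delta\le1/3$, we have $n\delta\ge3$. This will be used several times.

### A. The Network

A *cell* is a clique of $n$ links. A *cluster* is an ordered collection of $n^2$ cells, with no conflicts between different cells. Each cluster has a height.

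Nothing is attached below a cluster of height 0. In a cluster of height $j\ge1$, consider every pair of links $(a,b)$ such that the cell of $a$ precedes the cell of $b$. To each such pair we attach $m$ separate *connectors*. A connector consists of:

- a new cell $Y=\{y_1,\dots,y_n\}$, all of whose links conflict with $a$;
- new clusters $U_1,\dots,U_n$ of height $j-1$, together with everything below them, where all links of $U_t$ conflict with $b$ and with $y_t$.

The network is one cluster of height $h$ together with everything below it.

A link in a cluster has at most $(n-1)+2+m(n^3-n)n^4\le mn^7$ neighbors, and a link $y_t$ has $n+n^3$. Let $K_j$ be the number of links in and below a cluster of height $j$. Then $K_0=n^3$ and $K_j\le n^3+\frac12mn^7(1+K_{j-1})$. By induction, $1+K_h\le(mn^7)^{h+1}$.

Every link has the arrival rate

$$\lambda_k=\frac{\rho}{n}\Big(1-\frac2n\Big).$$

To check the load, call $a$ the *superior* of the links of $Y$, and call $b$ and $y_t$ the superiors of the links of $U_t$. Each link has at most two superiors, and every conflict between different cells joins a link to one of its superiors. Let each cell nominate one of its links, uniformly and independently. Activate a nominated link unless one of its superiors is nominated. The result is an IS that contains each link with probability at least $(1-2/n)/n$. So $\lambda\in\rho\bar{\mathcal C}$.

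The idea of the proof is as follows. If the clusters in a connector are rarely idle, then the connector makes $a$ and $b$ repel each other. The arrival rates nevertheless force some such pair to be active together. Overcoming $m$ connectors makes the cluster of that pair even more rarely idle, and the effect compounds with the height. (Strengthening an interaction by two-terminal gadgets in parallel is standard in the study of spin systems. The difficulty here is that all the TA's are free.)

### B. Some Notation

Fix $\mathbf r$ satisfying (8), and write $s_k=s_k(\mathbf r)$. For a cluster $U$, let $\mu_U$ be the distribution (2) of the subnetwork formed by $U$ and everything below it. Define

$$W_U=1/\mu_U(\text{all links of }U\text{ are idle})\ \ge1,$$

and let $v_j$ be the minimum of $\log W_U$ over the clusters of height $j$.

A link outside this subnetwork either has no neighbor in it, or has exactly the links of $U$ as its neighbors in it. So, given the states of the outside links, either $U$ is idle or the subnetwork has the distribution $\mu_U$. Therefore

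$$\mu_U(x_k=1)\ge s_k,\qquad k\in U.\tag{10}$$

### C. Proof of Theorem 4

*Lemma 2:* In every cell, the sum of the $s_k$ is at least $2\delta$, and some link satisfies $\delta/n\le s_k\le\delta$.

*Proof:* By (8) and $\lambda_k\le1/n$, we have $\lambda_k\le\min\{s_k,1/n\}+(1-\theta)z_k$. Sum this over a cell. Since the cell is a clique, $\sum z_k\le1$, and so

$$\textstyle\sum\min\{s_k,1/n\}\ \ge\ \rho-2/n-(1-\theta)\ \ge\ 2\delta .$$

The links with $s_k<\delta/n$ contribute at most $\delta$ to this sum. Hence at least $\delta n$ links have $s_k\ge\delta/n$. Since $\sum s_k\le1$, one of them has $s_k\le1/(\delta n)\le\delta$. ■

*Mark* one such link in every cell.

Next consider a connector of the pair $(a,b)$. Write $R_t=\exp(r_{y_t})$ and $W_t=W_{U_t}$. Let $F_{x_ax_b}$ be the total weight of the IS's of the connector that are compatible with the states $x_a,x_b$, normalized so that $F_{11}=1$. An active $a$ blocks $Y$, and an active $b$ blocks all the $U_t$. So

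$$F_{10}=\prod_tW_t,\qquad F_{01}=1+\sum_tR_t,\qquad F_{00}=\Big(1+\sum_t\frac{R_t}{W_t}\Big)\prod_tW_t .$$

Define the *repulsion* of the connector as

$$J=\frac{F_{10}F_{01}}{F_{00}F_{11}}=\frac{1+\sum_tR_t}{1+\sum_tR_t/W_t}.$$

*Lemma 3:* Every connector has $J\ge1$. If $b$ is marked, then $J\ge\delta\min_tW_t$.

*Proof:* The first claim holds because $W_t\ge1$. For the second, note that the connector meets the rest of the network only at $a$ and $b$. So under (2), given that $a$ and $b$ are idle, some link of $Y$ is active with probability

$$\pi=\frac{\sum_tR_t/W_t}{1+\sum_tR_t/W_t}.$$

By Lemma 2, the event that some link of $Y$ is active and $b$ is idle has probability at least $2\delta-s_b\ge\delta$. On this event $a$ is idle as well. Hence $\pi\ge\delta$, and the claim follows from $J\ge\pi\min_tW_t$. ■

*Lemma 4:* For $1\le j\le h$, we have $v_j\ge m\,v_{j-1}-(m+4)\log n$.

*Proof:* Let $U$ have height $j$. For an IS $S\subseteq U$, let $\mu_U(S)$ be the probability that the active links of $U$ are exactly $S$. Put $\omega(S)=\mu_U(S)/\mu_U(\emptyset)$, so that $\sum_S\omega(S)=W_U$. Let $J_{ab}=J_{ba}$ be the product of the repulsions of the $m$ connectors of $(a,b)$. Each connector contributes to $\omega$ the factor

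$$\frac{F_{x_ax_b}}{F_{00}}=\Big(\frac{F_{10}}{F_{00}}\Big)^{x_a}\Big(\frac{F_{01}}{F_{00}}\Big)^{x_b}J^{-x_ax_b}.$$

It follows that

$$\omega(S)=\prod_{k\in S}\omega(\{k\})\Big/\prod_{\{a,b\}\subseteq S}J_{ab}.$$

All repulsions are at least 1. So if $S$ contains $a$ and $b$, then $\mu_U(S)\le\mu_U(S\setminus\{a\})\,\omega(\{a\})/J_{ab}$. Summing over such $S$ and using $\omega(\{a\})\le W_U$, we obtain

$$\mu_U(x_a=x_b=1)\le W_U/J_{ab}.\tag{11}$$

Let $X$ be the number of marked links of $U$ that are active under $\mu_U$. By (10), $E(X)\ge n^2\cdot\delta/n\ge3$, so $E\binom X2\ge E(X)-1\ge2$. There are fewer than $n^4$ pairs of marked links. Hence some marked pair $(a,b)$ has $\mu_U(x_a=x_b=1)\ge n^{-4}$. For this pair, (11) and Lemma 3 give

$$W_U\ge n^{-4}\big(\delta\exp(v_{j-1})\big)^m .$$

The lemma follows since $\delta\ge1/n$. ■

For a cluster of height 0, the cells are independent under $\mu_U$. By (10) and Lemma 2, each cell is idle with probability at most $1-2\delta$. So $v_0\ge2\delta n^2\ge6n$, and $v_0-6\log n\ge1$. Since $m\ge2$, Lemma 4 implies

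$$v_j-6\log n\ \ge\ m\,(v_{j-1}-6\log n).$$

Therefore $v_h\ge m^h$.

Finally, let $U$ be the top cluster and $\hat r=\max_k[r_k]_+$. Activating links of $U$ only removes configurations below $U$, so $W_U\le\sum_S\exp(\sum_{k\in S}r_k)$, where the sum is over the IS's $S\subseteq U$. Thus

$$\exp(m^h)\le W_U\le(1+ne^{\hat r})^{n^2}\le(2ne^{\hat r})^{n^2},$$

which is (9). ■

### D. Consequence for Adaptive Algorithms

Consider any algorithm, distributed or not, that uses the past to choose a TA vector $\mathbf r(t)\in[0,r_{max}]^K$ and a mode $\ell(t)\in\{1,\dots,L\}$, both piecewise constant and right-continuous. Say that it *settles* on a sample path if:

- the mode changes $o(t)$ times in $[0,t]$; and
- $\mathbf r(t)-\mathbf r^{\ell(t)}\to\mathbf 0$ for some vectors $\mathbf r^1,\dots,\mathbf r^L$, which may depend on the path.

For $L=1$, this simply means that $\mathbf r(t)$ converges.

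*Corollary 1:* Let $1-1/L<\rho<1$, and take the network and arrival rates of Theorem 4 with $\theta=1/L$. Suppose that $r_{max}$ is less than the right side of (9). Then, almost surely on the event that the algorithm settles, $\limsup_{t\to\infty}Q_k(t)/t>0$ for some $k$.

The proof is in Appendix VII-C.

## V. An Upper Bound for a Single TA Vector

For rates $\hat\lambda$ in the interior of $\bar{\mathcal C}$, the function $\log C(\mathbf r)-\hat\lambda^T\mathbf r$ has a unique minimizer $\mathbf r^*(\hat\lambda)$ over $\mathbf r\ge\mathbf 0$ [1, Lemma 1]. Its optimality conditions are $s_k(\mathbf r^*)\ge\hat\lambda_k$, with equality whenever $r_k^*>0$. Let $B_d(k)$ be the set of links within distance $d$ of link $k$ in the conflict graph.

*Theorem 5:* Let $\epsilon>0$, $\rho<1$ and $\hat\lambda=\lambda+\epsilon\mathbf 1\in\rho\bar{\mathcal C}$. Then

$$r_k^*(\hat\lambda)\le\frac1\epsilon\sum_{d\ge1}\rho^d\,|B_d(k)|,\qquad\forall k.\tag{12}$$

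*Proof:* The vector $\hat\lambda$ is positive and has load below 1, so it is interior. By the optimality conditions,

$$g_d:=\sum_{j\in B_d(k)}r_j^*\hat\lambda_j=\sum_{j\in B_d(k)}r_j^*s_j(\mathbf r^*).$$

Lemma 1 with $B=B_d(k)$ and $\mathbf z=\hat\lambda/\rho$ gives $g_d\le\rho\,g_{d+1}+\rho|B_{d+1}(k)|$. The sequence $g_d$ is bounded, so iterating yields $g_0\le\sum_{d\ge1}\rho^d|B_d(k)|$. Finally, $g_0\ge\epsilon r_k^*$. ■

*Remark:* Suppose that a family of conflict graphs satisfies $|B_d(k)|\le f(d)$ with $\log f(d)=o(d)$, as lattices and unit-disk graphs of bounded degree do. Then the right side of (12) is bounded independently of $K$. By (1), a single vector with a cap independent of $K$ therefore supports any given load below 1. Under the step-size conditions of [1, Theorem 2], Algorithm 2 of that paper converges to this vector.

## VI. Conclusion

We have shown that, with a cap independent of the network size, the worst-case fraction of capacity lost by slowly time-shared CSMA equals the largest fraction of time spent at one TA vector. The worst case is taken over conflict graphs of arbitrary fixed degree. Convergence is thus the most expensive choice in general, although it costs no capacity on graphs of subexponential growth.

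The constants are large and have not been optimized. For example, with $L=1$ and $\rho=3/4$, Theorem 4 uses $n=16$ and the degree bound $m\cdot2^{28}$. We have not determined the threshold for a given small degree, or the behavior at $\rho=1-1/L$. The lower bound also does not cover TA's that switch on the time scale of the CSMA Markov chain. It would be interesting to know whether Algorithm A has a counterpart without messages.

## VII. Appendices

### A. Proof of Lemma 1

*Proof:* By linearity we may assume that $\mathbf z$ is an IS. Condition on the states of the links outside $B^+$. The conditional distribution of the states $y$ on $B^+$ is $\exp(\sum_{k\in B^+}r_ky_k)/Z$, over the configurations compatible with the condition. Its entropy $H$ is at most $|B^+|\log2$, and the conditional mean of $\sum_{k\in B^+}r_ky_k$ equals $\log Z-H$.

No link of $B$ has a neighbor outside $B^+$. So the configuration equal to $\mathbf z$ on $B$ and to 0 on $B^+\setminus B$ is always compatible, and $\log Z\ge\sum_{k\in B}r_kz_k$. Averaging over the condition completes the proof. ■

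### B. Proof of Theorem 3

*Proof:* We use the quadratic Lyapunov function of [15]. Since the TA's satisfy (4), there is a constant $C_0$, depending on the network and the cap, with the following property. For any fixed $\mathbf r$ in this range and any initial state, the expected active time of link $k$ in an interval of length $u$ is within $C_0$ of $u\,s_k(\mathbf r)$. This is the bias bound in the proof of [1, Theorem 2].

Write $\mathbf Q=\mathbf Q(t_{i-1})$. Let $A_k$ and $S_k$ be the arrivals and the active time of link $k$ in period $i$. Both are at most $T_i$. Since $Q_k(t_i)\le[Q_k-S_k]_++A_k$, we have

$$Q_k(t_i)^2\le Q_k^2+2T_i^2+2Q_k(A_k-S_k).$$

Given the history $\mathcal F_{i-1}$ up to time $t_{i-1}$, the mean of $A_k-S_k$ is at most $T_i(\lambda_k-\bar s_k(\mathbf w))+LC_0$. By (6) with equal shares and $\mathbf w=\mathbf Q+\mathbf 1$,

$$\mathbf Q^T(\lambda-\bar{\mathbf s}(\mathbf w))\le K-\epsilon\|\mathbf Q\|_1 .$$

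So whenever $T_i\ge2LC_0/\epsilon$,

$$E\big[\|\mathbf Q(t_i)\|_2^2\,\big|\,\mathcal F_{i-1}\big]\le\|\mathbf Q\|_2^2-\epsilon T_i\|\mathbf Q\|_1+4KT_i^2.\tag{13}$$

Taking expectations in (13) and summing over $i$ proves (ii).

If $T_i=i$, then (13) holds for all large $i$, so $E\|\mathbf Q(t_i)\|_2^2=O(i^3)$. Since $t_i=i(i+1)/2$,

$$\sum_jE\|\mathbf Q(t_{j^2})\|_2^2\big/t_{j^2}^2<\infty .$$

Hence $\mathbf Q(t_{j^2})/t_{j^2}\to\mathbf 0$ almost surely. Each queue changes at rate at most 1, and $t_{(j+1)^2}/t_{j^2}\to1$. This proves (i). ■

### C. Proof of Corollary 1

*Proof:* Let $\mathcal G_{\mathbf r}$ be the generator of the CSMA Markov chain and $x(t)$ the state at time $t$. For each mode $l$ and each IS $y$, the process

$$\int_{(0,t]}I(\ell(u-)=l)\,dI(x(u)=y)-\int_0^tI(\ell(u)=l)\,\mathcal G_{\mathbf r(u)}(x(u),y)\,du$$

is a martingale with bounded jumps and bounded jump rate. So it is $o(t)$ almost surely. The first integral telescopes over each interval of constant mode, so it is $o(t)$ when the algorithm settles. Then so is the second.

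On such a path, choose times tending to infinity along which the fraction of time spent in mode $l$ and state $x$ has a limit $\pi_l(x)$, for all $l$ and $x$. Since $\mathcal G_{\mathbf r}$ is continuous in $\mathbf r$, we get $\pi_l\,\mathcal G_{\mathbf r^l}=0$. By irreducibility, $\pi_l=\theta_l\,p(\cdot\,;\mathbf r^l)$ for some shares $\theta_l$ that sum to 1. So along these times the average service tends to $\sum_l\theta_l\,\mathbf s(\mathbf r^l)$. (For a plan run in rounds as in Section II-B, the same computation gives the service rate stated there.)

If $\mathbf Q(t)/t\to\mathbf 0$, the law of large numbers for the arrivals forces this limit to be at least $\lambda$. Some share is at least $1/L$, and the corresponding vector satisfies (8). Since its entries lie in $[0,r_{max}]$, this contradicts (9). ■

### D. Proof of Theorem 1

*Proof:* (i) Take equal shares and $\epsilon=(1-1/L-\rho)/(2\Delta+2)$. Then (5) holds by (1). Apply Theorem 2, noting that $24\Delta(2\Delta+2)\le96\Delta^2$.

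(ii) For the lower bound, take $\theta=1/L$ in Theorem 4 and let $\Delta_0=8n^7$. For $\Delta\ge\Delta_0$ and $K\ge\Delta$, set $m=\lfloor\Delta/n^7\rfloor$ and $h=\lfloor\log_\Delta K\rfloor-1$. The network then has maximal degree at most $\Delta$ and at most $K$ links. Every plan with $L$ phases has a share of at least $1/L$, so $R_L(K,\Delta,\rho)$ is at least the right side of (9). Since $m\ge\Delta/(2n^7)$,

$$m^h\ge m^{-2}K^{\log m/\log\Delta}\ge m^{-2}K^{1-\log(2n^7)/\log\Delta}.$$

So $c_1=\log(4n^7)$ works for all large $K$.

For the upper bound, one phase suffices. Let $\rho'=(1+\rho)/2$ and $\epsilon=(1-\rho)/(2\Delta+2)$. By (1), Theorem 5 applies with $\rho'$ in place of $\rho$. Put $\gamma=\log(1/\rho')/(2\log\Delta)\in(0,1)$. Then

$$|B_d(k)|\le\min\{K,\Delta^{d+1}\}\le K^{1-\gamma}\Delta^{\gamma(d+1)}=K^{1-\gamma}(\rho')^{-(d+1)/2}.$$

By (12), all TA's are at most $K^{1-\gamma}/[\epsilon(1-\sqrt{\rho'})]$. So $c_2=\frac13\log(1/\rho')$ works for all large $K$. ■
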